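# OBSERVATION AND SAMPLING ERROR FROM A SINGLE ROTATION IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reeves and Gastpar found the limiting distortion of the optimal linear estimator of a sparse signal with known support, when noise enters either before or after a Gaussian projection. Their derivation rests on the eigenvalue laws of Wishart and F matrices. We give a short, self-contained proof that treats both kinds of noise together. Rotating a column on the support into a column off the support gives an exact identity, and the theorem follows from it by positivity. No eigenvalue law, concentration inequality or leave-one-out estimate is needed. The same identity shows that for a $k$-sparse signal the asymptotic formula is accurate to within $1/k$ at every sampling rate and signal to noise ratio.

***Index Terms*—** compressed sensing, linear estimation, random matrices, unitary invariance

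## 1. INTRODUCTION

Noise can reach a compressed sensing system before the random projections are taken (observation noise) or afterwards (sampling noise). Theorem 1 of [1], the main result of that paper, gives the exact asymptotic distortion in each case when the support is known. Its proof reduces sampling noise to a Wishart matrix, and observation noise to one of two F matrices according to the sampling rate. It then integrates against the limiting densities of [2, 3], using the $\eta$-transform of [4].

Two shorter routes to limits of this kind are known. The first removes one column at a time, as in the analysis of linear receivers [5, 6] and in Yaskov's short proof of the Marchenko–Pastur law [7]. It combines concentration of quadratic forms, rank-one perturbation bounds, and control of an approximate fixed point equation.

The second route, which is the closest to ours, uses differentiation formulas for Gaussian and Haar measure [8, 9]. In the version that Pastur [8, Sec. 2.1] credits to Khorunzhy, a resolvent trace is centered at its mean, and its variance is bounded far from the real axis. The equation for the mean is then closed, and the limit is identified by compactness and analyticity. We borrow from this work the ideas of differentiating along the unitary group and of multiplying by a centered quantity. The latter is also familiar from Stein's method [10].

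We apply these ideas to an off-diagonal entry of a matrix that is defined in both noise models, and we center the distortion at its *predicted value*. One side of the resulting identity then dominates the mean square error of the prediction, and the other side is small by a one-line matrix inequality. Thus there is no separate variance estimate and no approximate equation to analyze. The noise models differ only in two constants, and the two F matrix regimes never arise.

Section 2 contains the whole probabilistic argument. Section 3 is algebra, which puts the answer in the form printed in [1]. Section 4 gives the finite dimensional bound.

### 1.1. Sampling Model

We use the model of [1, Sec. 2]. A signal $x\in\mathbb C^n$ is supported on a known set $K$ of size $k$, with $1\le k<n$. We write $L=K^c$ and $\ell=n-k$. The samples are either

$$y_s=\Phi x+w_s\qquad\text{or}\qquad y_o=\Phi(x+w_o).$$

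The $m\times n$ matrix $\Phi$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries. The vector $x_K$ and the noise have centered i.i.d. entries of variances $\sigma_x^2$ and $\sigma_w^2$, and are independent of each other and of $\Phi$. The signal to noise ratio is $\beta=\sigma_x^2/\sigma_w^2>0$.

Let $\Delta$ be the mean square error of the best linear estimator of $x_K$ for a given $\Phi$, divided by $k\sigma_x^2$. The distortion is $D=E\Delta$. By symmetry it does not depend on $K$, which we fix. Subscripts $K$ and $L$ select columns or blocks, and $\preceq$ is the positive semidefinite order.

## 2. DISTORTION OF THE OPTIMAL LINEAR ESTIMATOR

Under observation noise with $m>n$, the matrix $\Phi$ is almost surely injective. The samples are then linearly equivalent to $x+w_o$, and $\Delta=1/(1+\beta)$. We set this case aside until the proof of Theorem 1.

Let $J$ be the coordinate projection onto $K$. Given $\Phi$, the samples have covariance $\sigma_w^2S$, where

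$$S=N+\beta\,\Phi J\Phi^*,$$

with $N=I_m$ for sampling noise and $N=\Phi\Phi^*$ for observation noise. In both cases $N$ is almost surely invertible. Put

$$M=\beta\,\Phi^*S^{-1}\Phi\succeq0,\qquad C=I_k-M_{KK},\qquad V=\frac1\ell\operatorname{tr}M_{LL}.$$

By the linear least squares formula, the error covariance is $\sigma_x^2C$. Hence $0\preceq C\preceq I_k$ and $\Delta=\frac1k\operatorname{tr}C$.

**Lemma 1.** *In either noise model, for every real number $d$,*

$$E\big[(\Delta-d)\big(\Delta(1+V)-1\big)\big]=\frac1{k^2\ell}\,E\operatorname{tr}(CM_{KL}M_{LK}).\tag{1}$$

*Proof.* If $X$ is skew-Hermitian, replacing $\Phi$ by $\Phi e^{tX}$ changes neither $N$ nor the law of $\Phi$. The derivatives at $t=0$ are

$$\dot M=MX-XM-M(XJ-JX)M,\qquad \dot\Delta=-\frac1k\operatorname{tr}(J\dot M).\tag{2}$$

Since $E[(\Delta-d)M_{ij}]$ does not depend on $t$,

$$E\big[(\Delta-d)\dot M_{ij}+M_{ij}\dot\Delta\big]=0.\tag{3}$$

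We may differentiate under the expectation because the derivatives are polynomials in $M$, and $M\preceq\beta\Phi^*N^{-1}\Phi$ gives $\|M\|\le\beta\max\{1,\|\Phi\|^2\}$ for all $t$.

The expressions in (2) are complex linear in $X$, and skew-Hermitian matrices span all matrices over $\mathbb C$. So (3) holds for every $X$, with (2) taken as a definition. Choose $X=e_ie_j^*$ with $i\in K$ and $j\in L$. Then $XJ=0$ and $JX=X$, so $\dot M=MX-XM+MXM$. This gives

$$\dot M_{ij}=1-(1-M_{ii})(1+M_{jj}),\qquad k\dot\Delta=(M-MJM)_{ji}=(M_{LK}C)_{ji}.$$

Substituting in (3) and averaging over the $k\ell$ pairs $(i,j)$ yields (1). □

The lemma suggests the equation $\Delta(1+V)=1$. We will see that $V$ can be taken to be an affine function of $\Delta$, which leads to the following definition.

**Definition 1.** *For $0<\Omega<1$ and $\rho>0$, let*

$$v_s(t)=\beta\rho-\beta\Omega(1-t),\qquad v_o(t)=\frac{\beta\min\{\rho,1\}-(1+\beta)\Omega(1-t)}{1-\Omega}.$$

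*Then $d_s(\Omega,\rho)$ and $d_o(\Omega,\rho)$ are the positive solutions of*

$$d\,\big(1+v(d)\big)=1\tag{4}$$

*for $v=v_s$ and $v=v_o$ respectively.*

The quadratic $t(1+v(t))-1$ has a positive leading coefficient and equals $-1$ at $t=0$. It therefore has exactly one positive root, which is continuous in $(\Omega,\rho)$. For $\rho\ge1$, substitution shows that $d_o=1/(1+\beta)$.

**Theorem 1.** *Let $n\to\infty$ with $k/n\to\Omega\in(0,1)$ and $m/n\to\rho\in(0,\infty)$. Then $D\to d_s(\Omega,\rho)$ under sampling noise, and $D\to d_o(\Omega,\rho)$ under observation noise.*

*Proof of Theorem 1.* Take $v$ and $d$ from Definition 1 at the point $(k/n,m/n)$. By continuity it suffices to show that $E(\Delta-d)^2\to0$. In the case set aside above we have $\Delta=d$, so we may assume that Lemma 1 applies.

With $R=\frac1\ell\Phi_L\Phi_L^*$, we have

$$V=\beta\operatorname{tr}(S^{-1}R),\qquad \frac1\ell M_{KL}M_{LK}=\beta^2\,\Phi_K^*S^{-1}RS^{-1}\Phi_K.\tag{5}$$

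Insert these expressions in (1). Under sampling noise, $S$, $C$ and $\Delta$ depend only on $\Phi_K$, so averaging over $\Phi_L$ replaces $R$ by its mean on both sides. In that model we therefore redefine $R=I_m/n$, and redefine $V$ by (5). In both models we now have $V\ge0$ and

$$S=pR+b\,\Phi_K\Phi_K^*,\qquad (p,b)=\begin{cases}(n,\ \beta)&\text{for sampling noise,}\\ (\ell,\ 1+\beta)&\text{for observation noise.}\end{cases}\tag{6}$$

For the left side of (1), multiply (6) by $\beta S^{-1}$ and take the trace:

$$\beta m=pV+bk(1-\Delta).$$

This says that $V=v(\Delta)$. The slope of $v$ is $c=bk/p$, so by (4),

$$\Delta(1+V)-1=(\Delta-d)(1+V+cd).$$

For the right side, (6) gives $R\preceq S/p$. The matrix in (5) is thus at most $(\beta/p)M_{KK}\preceq(c/k)I_k$. Since $V\ge0$ and $C\succeq0$, identity (1) implies

$$(1+cd)\,E(\Delta-d)^2\le\frac{cD}{k^2}\le\frac{1+\beta}{k(n-k)},\tag{7}$$

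and the last quantity tends to zero. □

## 3. CLOSED FORM OF THE DISTORTION

The roots of (4) are expressed in [1] through two explicit functions. We use only their formulas, and not their meaning as transforms of eigenvalue laws.

**Definition 2.** *For $\gamma,r>0$, let*

$$\eta_{WS}(\gamma,r)=1-\frac{\Big(\sqrt{\gamma(1+\sqrt r)^2+1}-\sqrt{\gamma(1-\sqrt r)^2+1}\Big)^2}{4\gamma r}.$$

*For $r_1>0$, $0<r_2<1$ and $\gamma>z:=r_2/r_1$, let*

$$\eta_{FM}(\gamma,r_1,r_2)=\frac1{1-r_2}+\frac{\gamma F(\gamma)-zF(z)}{\gamma-z},$$

*where*

$$F(t)=\frac{1-r_1}2-\frac1{1-r_2}+\frac{Q(t)-(1-r_2)}{2t},$$

$$Q(t)=(1-r_2)\sqrt{(1+a_-t)(1+a_+t)},\qquad a_\pm=\left(\frac{1\pm\sqrt{1-(1-r_1)(1-r_2)}}{1-r_2}\right)^2.$$

**Corollary 1** (Theorem 1 of [1]). *The limiting distortions are*

$$d_s=\eta_{WS}\Big(\rho\beta,\frac\Omega\rho\Big),\qquad d_o=\frac\beta{1+\beta}\Big[\frac1\beta+\frac u\Omega\Big],\tag{8}$$

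*where*

$$u=\begin{cases}\Omega\;\eta_{FM}\Big(\frac{\Omega}{1-\Omega}(1+\beta),\ \frac\rho\Omega,\ \frac\rho{1-\Omega}\Big)&\rho<1-\Omega,\\[6pt] (1-\rho)\;\eta_{FM}\Big(\frac{1-\rho}{\rho}(1+\beta),\ \frac{1-\Omega}{1-\rho},\ \frac{1-\Omega}\rho\Big)&1-\Omega<\rho<1,\\[6pt] 0&\rho\ge1.\end{cases}\tag{9}$$

*At $\rho=1-\Omega$, the value of $u$ is the common limit of the first two expressions.*

Equation (11) of [1] has $\rho/\Omega$ where (8) has $\Omega/\rho$. This is a misprint: Lemma 1 of [1] defines that argument as the limit of $k/m$, and the printed expression would tend to one, rather than zero, as $\rho\to\infty$.

*Proof of Corollary 1.* For sampling noise, put $\tau=1-d$, $\gamma=\rho\beta$ and $r=\Omega/\rho$. Then (4) reads

$$\gamma r\tau^2-(1+\gamma+\gamma r)\tau+\gamma=0.$$

Expanding the square in Definition 2 shows that $1-\eta_{WS}(\gamma,r)$ is the smaller root, as required.

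For observation noise, the case $\rho\ge1$ was noted after Definition 1. For $\rho<1$, the change of variable in (8) turns (4) into

$$(1+\beta)\,u\,(u+\rho-\Omega)=(\Omega-u)(1-\rho-u),\tag{10}$$

and $d_o$ corresponds to the larger root. The substitution $(\Omega,\rho)\mapsto(1-\rho,1-\Omega)$ preserves (10) and exchanges the first two lines of (9). It is therefore enough to check the first line. The boundary case then follows by continuity of $d_o$.

Let $B(t)=1-r_2+(1+r_1)t$. Multiplying out gives $Q(t)^2=B(t)^2-4r_1t(t-z)$, so $Q(z)=B(z)=1+z$. Consequently

$$\tau:=1-\eta_{FM}(\gamma,r_1,r_2)=\frac{1+r_1}2-\frac{Q(\gamma)-Q(z)}{2(\gamma-z)}=\frac{B(\gamma)-Q(\gamma)}{2(\gamma-z)}.$$

By the quadratic formula, $\tau$ is the smaller root of

$$\gamma(1-\tau)(r_1-\tau)=\tau(1-r_2+z\tau).$$

Insert the parameters from the first line of (9), for which $z=\Omega/(1-\Omega)$, and multiply by $\Omega(1-\Omega)$. The result is (10) with $u=\Omega(1-\tau)$, which is therefore its larger root. □

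## 4. ACCURACY IN FINITE DIMENSIONS

The result of [1] is now proved. One further use of Lemma 1 gives an error bound that does not depend on $\beta$, $m$ or $n$.

**Theorem 2.** *Let $1\le k<n$, $m\ge1$ and $\beta>0$. In either noise model, let $d$ be the corresponding root of (4) at $(k/n,m/n)$. Then*

$$E(\Delta-d)^2\le\frac1{k^2}\qquad\text{and}\qquad d-\frac1k\le D\le d.$$

In words, the asymptotic formula never underestimates the expected total squared error, and it overestimates it by at most the variance of a single signal entry.

*Proof of Theorem 2.* We may again assume that Lemma 1 applies. Identity (1) holds for every real $d$, so the coefficient of $d$ vanishes. With $V=v(\Delta)$ as in the proof of Theorem 1, this says that $Eq(\Delta)=0$ for the convex quadratic $q(t)=t(1+v(t))-1$. Jensen's inequality gives $q(D)\le0$, and hence $D\le d$. The first inequality in (7) now gives $E(\Delta-d)^2\le1/k^2$, which implies $|D-d|\le1/k$. □

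### 4.1. Interpretation of the Results

Equation (4) is the distortion formula for a scalar channel with signal to noise ratio $v(d)$. For sampling noise it is the equal power case of the Tse–Hanly equation [5]. Lemma 1 is the same for both kinds of noise, so the whole difference between them lies in the pair $(p,b)$ of (6).

The proof uses the unitary invariance of the complex Gaussian matrix, which is part of the hypotheses in [1]. The column removal methods of [5, 6, 7] also apply to non-Gaussian matrices, about which we make no claim.

## 5. REFERENCES

[1] G. Reeves and M. Gastpar, "Differences between observation and sampling error in sparse signal reconstruction," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2007.

[2] V. Marchenko and L. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, pp. 457–483, 1967.

[3] J. Silverstein, "The limiting eigenvalue distribution of a multivariate F matrix," *SIAM J. Math. Anal.*, vol. 16, pp. 641–646, 1985.

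[4] A. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*, now Publishers, 2004.

[5] D. Tse and S. Hanly, "Linear multiuser receivers: effective interference, effective bandwidth and user capacity," *IEEE Trans. Inform. Theory*, vol. 45, pp. 641–657, 1999.

[6] M. Peacock, I. Collings, and M. Honig, "Unified large system analysis of MMSE and adaptive least squares receivers for a class of random matrix channels," arXiv:cs/0502042, 2005.

[7] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," arXiv:1506.04922, 2015.

[8] L. Pastur, "A simple approach to global regime of the random matrix theory," arXiv:math/9904166, 1999.

[9] L. Pastur and V. Vasilchuk, "On the law of addition of random matrices," *Comm. Math. Phys.*, vol. 214, pp. 249–286, 2000.

[10] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, pp. 305–321, 2007.
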